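\documentclass[a4paper,fleqn]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\N}{\mathbb{N}}
\renewcommand{\O}{\operatorname{O}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\def\C{\mathbf{C}}
\newcommand{\Tens}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Matrix Multiplication in $10^5\,n^{5/2}$ Operations over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
	We show that over every field with at least $2^{14}$ elements, two $n\times n$
	matrices can be multiplied with at most $10^5\,n^{5/2}$ arithmetic operations.
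	The bound holds for every~$n$ and includes all additions and all padding.
	It comes from a family of exact identities which turn independent matrix
	products into products that share an input.
	Over infinite fields the same family gives the exponent $\log_2 5+o(1)$, where
	$\log_2 5<2.322$, again with an explicit bound for every~$n$.
	For $n=10^{20}$ our algorithm takes fewer than $10^{54}$ operations, which is
	more than $500$ times fewer than the Strassen--Winograd algorithm.
\end{abstract}

\noindent\textbf{Keywords:} Bilinear complexity; Matrix multiplication; Leading coefficient

\section{Introduction}\label{sec:introduction}

The upper bound on the matrix multiplication exponent $\omega$ has come a long way from Strassen's $\log_2 7$~\cite{STRASSEN1969}.
Approximate algorithms~\cite{BINI1980} and Sch\"onhage's Asymptotic Sum Inequality (ASI)~\cite{SCHONHAGE1981} led Coppersmith and Winograd to the first bound below $5/2$~\cite{COPPERSMITH1982}, and the laser method~\cite{STRASSEN1987,COPPERSMITH1990} eventually gave $\omega<2.371177$~\cite{DUPONT2026}.
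In 2026, OpenAI~\cite{OPENAI2026} proved $\omega\leq 9/4$ over the complex numbers.
Further proofs and extensions followed~\cite{LI2026,LU2026}, among them a constructive one by Pass~\cite{PASS2026}.
These results say little about matrices of a given size.
Pass describes his algorithm as galactic, and Schwartz and Zwecher~\cite{SCHWARTZ2025} place the range of the earlier asymptotic methods beyond $n=10^{100}$.

A separate line of work asks what can be achieved at moderate sizes, for which Pan~\cite{PAN1984} proposed the limit $n=10^{20}$.
Here the exponents are much larger.
Pan's trilinear aggregation gives $2.7734$~\cite{PAN1982}, Schwartz and Zwecher obtain $2.7732$, and a more recent decomposition of size $32$ and rank $14197$, quoted in~\cite{SOLOMONIK2026}, gives $2.759$.
Solomonik and Bl\"aser~\cite{SOLOMONIK2026} compute $105$ independent products of size $11^4$ exactly, with a number of multiplications that corresponds to the exponent $2.72$.
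Kauers, Moosbauer and Wood~\cite{KAUERS2026} exploit that some recursive calls of an algorithm share an input.
They reach the exponent $2.8019$ with an idealized leading coefficient of $7.67$, and in their simulation they consistently beat Strassen's algorithm from $n=10^{10}$ on.
They also point out that the ASI had not led to algorithms outside the asymptotic regime.
This raises the question whether a really small exponent is compatible with a leading coefficient that one can write down.

In this paper we show that it is.
Let $T(n)$ be the total number of arithmetic operations needed to multiply two $n\times n$ matrices.
Over every field with at least $2^{14}$ elements we prove
\[
	T(n)\leq 10^5\,n^{5/2}\qquad\text{for all } n\geq1
\]
(Theorem~\ref{thm:main}), and over every infinite field we prove
\[
	T(n)\leq(\ell+8)\,5^{\ell+2\sqrt\ell}\qquad\text{for all } n\geq 1,\text{ where } \ell=\lceil\log_2 n\rceil
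\]
(Theorem~\ref{thm:closed}).
The second bound is $n^{\log_2 5+o(1)}$, which is below the laser method bound quoted above.
Neither bound has hidden lower order terms or assumes that $n$ is a power of some base case.
For suitable sizes the algorithm does better than these bounds indicate.
Compared to the Strassen--Winograd algorithm it saves a factor of $1.09$ at $n\approx5\cdot10^8$, of $30$ at $n=10^{15}$, and of more than $500$ at $n=10^{20}$.
At the last size its total operation count is below $n^{2.7}$.

Like the algorithm of Kauers, Moosbauer and Wood, ours relies on products with a common input, but we let every product arrange the entries of that input in its own way.
A large number of such products can be computed for far less than their combined cost.
This first ingredient is known: it is a part of a power of Strassen's tensor~\cite{STRASSEN1987}, and in exact form it is the simultaneous double product construction of Cohn, Kleinberg, Szegedy and Umans~\cite{COHN2005}.
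The second ingredient makes the common input independent again.
That this is possible at all is a key discovery of~\cite{OPENAI2026}, and Pass~\cite{PASS2026} does it by interpolating the independent inputs by a univariate polynomial (see also~\cite{LU2026}).
Those constructions are approximate, and the order of the approximation grows with the number of products.
Our contribution is an exact separation in several variables (Lemma~\ref{lem:separate}), together with an analysis that accounts for every operation.
We need neither border rank nor the ASI nor progression-free sets.

We do not improve the bound on~$\omega$.
We count operations in exact arithmetic and make no claim about memory, numerical stability, or the running time of an implementation.

\section{Background}\label{sec:background}

Let $K$ be a field.
Matrix entries are taken from a $K$-algebra $R$, which need not be commutative.
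A \emph{linear operation} is an addition, a subtraction, or a multiplication by a constant from~$K$.
A \emph{product} is a multiplication of two computed elements of~$R$.
Copying is free, and the constants are part of the algorithm.
We write $T(n)$ for the least number of linear operations and products in a straight-line program that multiplies two $n\times n$ matrices over every such~$R$.
By zero padding, $T$ is non-decreasing.

As usual, $\Tens{a,b,c}$ denotes the multiplication of an $a\times b$ matrix by a $b\times c$ matrix, and $M\odot\Tens{a,b,c}$ denotes $M$ independent such multiplications.
A bilinear algorithm forms linear combinations of the left inputs and of the right inputs, multiplies them in pairs, and returns linear combinations of the products.

\begin{definition}
	A bilinear algorithm has \emph{type} $(r,c)$ if it uses at most $r$ products and at most $cr$ linear operations.
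\end{definition}

A bilinear algorithm can be applied to blocks.
So an algorithm of type $(r,c)$ for $\Tens{n,n,n}$ gives
\begin{equation}\label{eq:blocks}
	T(nb)\leq r\,(T(b)+cb^2)\qquad\text{for all } b\geq1.
\end{equation}
Winograd's variant of Strassen's algorithm~\cite{PROBERT1976} computes $\Tens{2,2,2}$ with $7$ products and $15$ additions.
With $s$ levels of recursion it takes $5(7^s-4^s)$ additions and thus has type $(7^s,5)$.
If we switch to the standard algorithm at size~$b_0$, we get
\begin{equation}\label{eq:winograd}
	T(b)\leq 7^i(2b_0^3+4b_0^2)-5b^2\qquad\text{for } b=2^ib_0.
\end{equation}

We will also need to evaluate and interpolate polynomials in $m$ variables $\xi=(\xi_1,\dots,\xi_m)$.
For $\alpha\in\N^m$ let $|\alpha|=\alpha_1+\dots+\alpha_m$, and let $\Lambda_D=\{\alpha\in\N^m:|\alpha|\leq D\}$.
This set has $\binom{m+D}{m}$ elements.
Fix distinct $\theta_0,\dots,\theta_D\in K$ and define the grid and the Newton polynomials
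\[
	\Gamma_D=\{(\theta_{\alpha_1},\dots,\theta_{\alpha_m}):\alpha\in\Lambda_D\},
	\qquad
	N_\alpha(\xi)=\prod_{i=1}^m\prod_{j<\alpha_i}(\xi_i-\theta_j).
\]
For $\pi\in K^m$ we write $(\xi-\pi)^\alpha=\prod_i(\xi_i-\pi_i)^{\alpha_i}$, and we call the coefficients of a polynomial in this basis its \emph{coefficients at~$\pi$}.
The method in the next lemma is standard, see for example~\cite{HOEVEN2013}.
We include a proof because we need the constant.

\begin{lemma}\label{lem:interpolation}
	A polynomial of total degree at most $D$ is determined by its values on $\Gamma_D$, and these values can be prescribed arbitrarily.
	Converting its Newton coefficients to or from these values takes at most $(2D+m)|\Lambda_D|$ linear operations.
	The same bound holds for converting its Newton coefficients to or from its coefficients at a given point~$\pi$.
\end{lemma}
\begin{proof}
	In one variable, each conversion is given by an invertible triangular matrix.
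	In $m$ variables it is given by the submatrix, with rows and columns in $\Lambda_D$, of a Kronecker product of $m$ such matrices, which are all lower or all upper triangular.
	The entry $(\alpha,\beta)$ of the Kronecker product can only be nonzero if $\alpha$ and $\beta$ are comparable componentwise, and then all indices between them lie in~$\Lambda_D$.
	Hence the submatrix is a product of $m$ invertible maps, of which the $i$th applies a triangular matrix to every line of $\Lambda_D$ in direction~$i$.
	Its inverse has the same form.

	A line with $\nu$ points costs at most $\nu^2$ operations, and $\nu^2$ is the sum of $2\alpha_i+1$ over the points $\alpha$ of the line.
	The total is at most $\sum_{\alpha\in\Lambda_D}(2|\alpha|+m)\leq(2D+m)|\Lambda_D|$.
\end{proof}

\section{Share first, separate later}\label{sec:construction}

Let $q\geq1$, let $k\geq2$ be even, and put $[q]=\{1,\dots,q\}$ and $Q=q^{k/2}$.
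An array $X$ indexed by $[q]^k$ can be read as a $Q\times Q$ matrix in many ways.
For a set $h\subseteq[k]$ with $k/2$ elements and complement $\bar h$, let $X^h$ be the matrix whose column index consists of the coordinates in $h$ and whose row index consists of those in~$\bar h$.
For $k=2$ we get a matrix and its transpose.

Suppose that we want to multiply each $X^h$ by a vector $y_h$ of its own.
The standard algorithm takes $\binom{k}{k/2}q^k$ products, but the common input makes the task much cheaper.
The number of products in the following lemma is that of~\cite{COHN2005}.
We use zero sums in the manner of~\cite{PAN1982,SOLOMONIK2026}, and we also count the additions.

\begin{lemma}\label{lem:share}
	Given $X$ and vectors $y_h$, all $\binom{k}{k/2}$ vectors $X^hy_h$ can be computed by a bilinear algorithm of type $((q+1)^k,\,k+q+1)$.
\end{lemma}
\begin{proof}
	Let $P=\{0,1,\dots,q\}^k$.
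	Extend $X$ to an array $\hat X$ on $P$ by applying the map
	\[
		(x_1,\dots,x_q)\mapsto(-x_1-\dots-x_q,\ x_1,\dots,x_q)
	\]
	in each of the $k$ directions.
	Then $\hat X$ sums to zero along every line in a coordinate direction.
	Regard $y_h$ as a function on $\{0,\dots,q\}^h$ which vanishes outside $[q]^h$, and let $\hat y(p)=\sum_g y_g(p|_g)$ for $p\in P$, where $g$ runs through all subsets of $[k]$ of size~$k/2$.
	We claim that
	\begin{equation}\label{eq:share}
		(X^hy_h)(u)=\sum_{p\in P,\ p|_{\bar h}=u}\hat X(p)\,\hat y(p)\qquad\text{for all } u\in[q]^{\bar h}.
	\end{equation}
	Indeed, for $g\neq h$ there is some $t\in h\setminus g$.
	The factor $y_g(p|_g)$ does not depend on $p_t$, so its contribution vanishes when we sum over~$p_t$.
	For $g=h$ only points $p\in[q]^k$ contribute, and they give the left hand side.
	So $(q+1)^k$ products suffice.

	Each new entry of $\hat X$ is minus the sum of $q$ entries whose indices have fewer zeros.
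	Hence $\hat X$ costs at most $q(q+1)^k$ operations.

	For the other two steps we allow any $k\geq0$ and use induction on~$k$.
	Let $a(k,j)$ be the cost of computing $\hat y$ when the sets $g$ have $j$ elements.
	It is zero for $j=0$ and for $j>k$.
	Otherwise we write $\hat y(p',0)=\hat y_0(p')$ and $\hat y(p',i)=\hat y_0(p')+\hat y_i(p')$ for $i\in[q]$, where $\hat y_0$ collects the sets that do not contain~$k$ and $\hat y_i$ those that do.
	This gives
	\[
		a(k,j)\leq a(k-1,j)+q\,a(k-1,j-1)+q(q+1)^{k-1},
	\]
	and therefore $a(k,j)\leq j(q+1)^k$.

	Let $a'(k,j)$ be the cost of computing, for an array on $P$, all sums in which $j$ coordinates are fixed to values in $[q]$.
	We have $a'(k,0)<(q+1)^k$ and $a'(k,j)=0$ for $j>k$.
	The sums in which the last coordinate is fixed form $q$ instances of size $(k-1,j-1)$.
	The others form one instance of size $(k-1,j)$, once we have summed over the last coordinate with $q(q+1)^{k-1}$ additions.
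	So $a'$ satisfies the same recurrence as~$a$, and $a'(k,j)\leq(j+1)(q+1)^k$.
	For $j=k/2$ the three costs add up to at most $(k+q+1)(q+1)^k$.
\end{proof}

The recursive calls of a matrix multiplication algorithm do not share their inputs in this way.
To make them do so, we fit one polynomial through all the left inputs, so that each call finds its own input at its own point.
If we multiply this polynomial by one that is homogeneous around that point, then the lowest homogeneous part of the result involves the left polynomial only through its value at the point.
The same holds for several homogeneous parts at once if their degrees are far enough apart.
This is reminiscent of the local decoding of Reed--Muller codes along the lines through a point~\cite{YEKHANIN2012}.

For positive integers $m,d,e$ let $E=\{\alpha\in\Lambda_e:|\alpha|\equiv e \pmod{d+1}\}$ and
\begin{equation}\label{eq:LU}
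	L=\binom{m+d+e}{m},
	\qquad
	U=|E|=\sum_{0\leq i\leq e/(d+1)}\binom{m-1+e-i(d+1)}{m-1}.
\end{equation}

\begin{lemma}\label{lem:separate}
	Suppose that $|K|>d+e$ and $M\leq\binom{m+d}{m}$.
	For $h=1,\dots,M$ let $\beta_h\colon R^{a}\times R^{b}\to R^{b'}$ be $K$-bilinear maps, and let
	\[
		S(x,y_1,\dots,y_M)=(\beta_1(x,y_1),\dots,\beta_M(x,y_M)).
	\]
	Then for arbitrary inputs $x_h\in R^a$ and $y_{h,\alpha}\in R^b$, the $MU$ values $\beta_h(x_h,y_{h,\alpha})$ with $1\leq h\leq M$ and $\alpha\in E$ can be computed with $L$ evaluations of $S$ and at most
	\[
		2(2d+2e+m)\,L\,(a+Mb+Mb')
	\]
	linear operations.
\end{lemma}
\begin{proof}
	Choose distinct points $\pi_1,\dots,\pi_M\in\Gamma_d$.
	Let $x(\xi)$ be the polynomial of degree at most $d$ with $x(\pi_h)=x_h$ which vanishes on the rest of~$\Gamma_d$, and let
	\[
		y_h(\xi)=\sum_{\alpha\in E}y_{h,\alpha}(\xi-\pi_h)^\alpha,
		\qquad
		z_h(\xi)=\beta_h(x(\xi),y_h(\xi)).
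	\]
	Each $z_h$ has degree at most $d+e$.
	Since $x(\xi)$ does not depend on~$h$, one evaluation of $S$ gives the values of all the $z_h$ at one point.
	So $L$ evaluations, at the points of $\Gamma_{d+e}$, determine all the~$z_h$.

	Write $x(\xi)=\sum_{\gamma\in\Lambda_d}x_{h,\gamma}(\xi-\pi_h)^\gamma$, so that $x_{h,0}=x_h$.
	For $\alpha\in E$, the coefficient of $(\xi-\pi_h)^\alpha$ in $z_h$ is the sum of $\beta_h(x_{h,\gamma},y_{h,\alpha'})$ over all $\gamma\in\Lambda_d$ and $\alpha'\in E$ with $\gamma+\alpha'=\alpha$.
	Here $|\gamma|=|\alpha|-|\alpha'|$ is a multiple of $d+1$ between $0$ and~$d$.
	Hence $\gamma=0$, and the coefficient is $\beta_h(x_h,y_{h,\alpha})$.

	Each of the $a+Mb+Mb'$ coordinates of $x$, the $y_h$ and the $z_h$ goes through two conversions from Lemma~\ref{lem:interpolation}, one to the Newton basis and one from it, with $D\leq d+e$.
\end{proof}

Algorithm~\ref{alg:batch} combines the two lemmas.

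\begin{algorithm}
	\caption{Simultaneous matrix multiplication for given parameters $q,k,m,d,e$}
	\label{alg:batch}
	\begin{algorithmic}[1]
		\Require $Q\times Q$ matrices $\A_h$ and $Q\times U$ matrices $\B_h$ with columns $\B_{h,\alpha}$ ($\alpha\in E$), labelled by $M$ distinct sets $h\subseteq[k]$ of size $k/2$, which are assigned distinct points $\pi_h\in\Gamma_d$
		\Ensure The products $\C_h=\A_h\B_h$
		\State $X(\xi)\gets$ an array of polynomials of degree at most $d$ with $X(\pi_h)^h=\A_h$ for all $h$
		\State $y_h(\xi)\gets\sum_{\alpha\in E}\B_{h,\alpha}(\xi-\pi_h)^\alpha$ for all $h$
		\For{$\zeta\in\Gamma_{d+e}$}
		\State compute $z_h(\zeta)=X(\zeta)^h\,y_h(\zeta)$ for all $h$ at once by~\eqref{eq:share}
		\EndFor
		\For{all $h$}
		\State interpolate $z_h(\xi)$
		\State $\C_{h,\alpha}\gets$ the coefficient of $(\xi-\pi_h)^\alpha$ in $z_h(\xi)$, for all $\alpha\in E$
		\EndFor
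		\State \Return all $\C_h$
	\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:batch}
	Suppose that $|K|>d+e$, let $L$ and $U$ be as in~\eqref{eq:LU}, and let
	\[
		M=\min\left\{\binom{k}{k/2},\binom{m+d}{m}\right\},
		\qquad
		\delta=\frac{2(2d+2e+m)(Q^2+2MQ)}{(q+1)^k}.
	\]
	Then Algorithm~\ref{alg:batch} is a bilinear algorithm for $M\odot\Tens{Q,Q,U}$ of type $(L(q+1)^k,\ k+q+1+\delta)$.
\end{theorem}
\begin{proof}
	Apply Lemma~\ref{lem:separate} to the maps $\beta_h(X,y)=X^hy$, with $a=Q^2$ and $b=b'=Q$, and evaluate $S$ by Lemma~\ref{lem:share}, with $y_h=0$ for the unused sets~$h$.
	The map $X\mapsto X^h$ only rearranges entries, so every matrix $\A_h$ has the form $(x_h)^h$ at no cost.
\end{proof}

For $q=4$ we have $Q=2^k$, and $M$ can be almost as large.
If we choose $m,d,e$ such that $U\geq2^k$ while $L$ is not much larger than~$M$, then each multiplication of size $2^k$ costs not much more than $5^k$ products, where Strassen's algorithm needs~$7^k$.

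\section{Complexity Analysis}\label{sec:analysis}

Algorithm~\ref{alg:batch} needs $M$ independent multiplications to work on.
A few levels of Strassen's algorithm supply them for a small~$k$, and Algorithm~\ref{alg:batch} then supplies them for a larger~$k$.
Grouping recursive calls into batches in this way is the idea behind the ASI~\cite{SCHONHAGE1981}, and Alman and Yu~\cite{ALMAN2024} use it in their study of leading constants.

\begin{definition}
	A \emph{layer} of height $k$ is an instance of Algorithm~\ref{alg:batch} with $q=4$ and $U\geq2^k$.
	An algorithm of \emph{level} $\ell$ is a bilinear algorithm for $\Tens{2^\ell,2^\ell,2^\ell}$.
\end{definition}

A layer multiplies $M$ pairs of $2^k\times2^k$ matrices.
Since $M\leq2^{k-1}$, it has
\begin{equation}\label{eq:delta}
	\delta\leq4(2d+2e+m)(4/5)^k.
\end{equation}

\begin{lemma}\label{lem:append}
	From an algorithm of level $\ell$ and type $(r,c)$ and a layer of height $k$ we obtain an algorithm of level $\ell+k$ and type $(r',c')$, where
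	\[
		r'=\lceil r/M\rceil\,L\,5^k,
		\qquad
		c'=k+5+\delta+c\,(4/5)^k.
	\]
\end{lemma}
\begin{proof}
	Apply the given algorithm to blocks of size~$2^k$.
	Its linear operations cost at most $cr4^k$.
	Compute the block products with $\lceil r/M\rceil$ calls of the layer, filling up with zeros.
	By Theorem~\ref{thm:batch} this takes at most $r'$ products and $(k+5+\delta)r'$ linear operations.
	Finally, $L\geq M$ implies $cr4^k\leq c(4/5)^kr'$.
\end{proof}

We call this \emph{appending} the layer.
Appending layers of geometrically growing height gives the following bound.

\begin{theorem}\label{thm:closed}
	Let $K$ be infinite.
	For every $\ell\geq0$ there is an algorithm of level $\ell$ and type $(5^{\ell+2\sqrt\ell},\,\ell+7)$.
	In particular, for every $n\geq1$ and $\ell=\lceil\log_2n\rceil$ we have
	\[
		T(n)\leq(\ell+8)\,5^{\ell+2\sqrt\ell}.
	\]
\end{theorem}

\begin{lemma}\label{lem:layer}
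	If $K$ is infinite, then for every even $k\geq62$ there is a layer of height $k$ with $L/M\leq3\sqrt k\,3^{\sqrt k}$ and $\delta\leq1$.
\end{lemma}
\begin{proof}
	Let $\mu=\lceil\sqrt k\rceil$ and $m=\mu+1$.
	Let $e$ be minimal with $\binom{e+\mu}{\mu}\geq2^k$, and let $d=\lceil e/2\rceil$.
	The first term of the sum in~\eqref{eq:LU} shows that $U\geq2^k$.
	From $\binom{4\mu}{\mu}<2^{4\mu}\leq2^k$ we get $e>3\mu$.
	Together with the minimality of $e$ this gives
	\begin{equation}\label{eq:minimal}
		\binom{e+\mu}{\mu}=\frac{e+\mu}{e}\binom{e-1+\mu}{\mu}<\frac43\,2^k,
		\qquad
		\frac{e+m}{m}\leq\frac{e-1+\mu}{\mu}\leq\binom{e-1+\mu}{\mu}^{1/\mu}<2^{k/\mu}.
	\end{equation}

	We compare $L=\prod_{i=1}^m(d+e+i)/i$ with both terms in the definition of~$M$.
	From $d+e+i\leq3(d+i)$ we get
	\[
		L\leq3^m\binom{m+d}{m}\leq9\cdot3^{\sqrt k}\binom{m+d}{m}.
	\]
	From $d+e+i\leq\frac32(e+i)$ and~\eqref{eq:minimal} we get
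	\[
		L\leq\Bigl(\frac32\Bigr)^{m}\,\frac{e+m}{m}\binom{e+\mu}{\mu}
		\leq2\Bigl(\frac32\Bigr)^{\mu}2^{k/\mu}\,2^k
		\leq2\cdot3^{\sqrt k}\,2^k
		\leq2\sqrt{2k}\,3^{\sqrt k}\binom{k}{k/2}.
	\]
	The third inequality holds because $(3/2)^t2^{k/t}$ is decreasing for $\sqrt k\leq t\leq1.3\sqrt k$, and the last one because $\binom{k}{k/2}\geq2^k/\sqrt{2k}$.
	This proves the bound on $L/M$.

	By~\eqref{eq:minimal} we also have $2d+2e+m\leq3(e+m)\leq3m2^{\sqrt k}$.
	So~\eqref{eq:delta} gives $\delta\leq12(\sqrt k+2)2^{\sqrt k}(4/5)^k$, which is below $0.03$ for $k=62$ and decreases from there on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
	We use induction on~$\ell$.
	For $\ell\leq91$ we have $7^\ell\leq5^{\ell+2\sqrt\ell}$, so the Strassen--Winograd algorithm will do.

	For $\ell\geq92$, let $k$ be the even integer with $2\ell/3\leq k<2\ell/3+2$, and let $\ell_0=\ell-k$.
	Then $k\geq62$.
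	Append the layer from Lemma~\ref{lem:layer} to an algorithm of level $\ell_0$ and type $(r,\ell_0+7)$, where $r=5^{\ell_0+2\sqrt{\ell_0}}$.
	Since $\ell_0>\ell/3-2$, we have $M\leq2^k\leq5^{\ell_0}\leq r$ and hence $\lceil r/M\rceil\leq2r/M$.
	As $6\sqrt k\leq(5/3)^{\sqrt k}$ for $k\geq62$, Lemma~\ref{lem:append} gives
	\[
		r'\leq6\sqrt k\,3^{\sqrt k}\,5^{\ell+2\sqrt{\ell_0}}\leq5^{\ell+2\sqrt{\ell_0}+\sqrt k}.
	\]
	Because of $\ell\leq3k/2$ and $\ell_0\leq k/2$, we have
	\[
		\sqrt\ell-\sqrt{\ell_0}=\frac{k}{\sqrt\ell+\sqrt{\ell_0}}\geq\frac{\sqrt k}{\sqrt{3/2}+\sqrt{1/2}}\geq\frac{\sqrt k}{2},
	\]
	and so $r'\leq5^{\ell+2\sqrt\ell}$.
	Moreover, $c'\leq k+6+(k/2+7)(4/5)^k\leq\ell+7$.
\end{proof}

\section{Specific Decompositions}\label{sec:specific}

The parameters in Lemma~\ref{lem:layer} were chosen to keep the proof short.
With a fixed list of better ones we obtain our main result.

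\begin{theorem}\label{thm:main}
	If $K$ has at least $2^{14}$ elements, then $T(n)\leq10^5\,n^{5/2}$ for all $n\geq1$.
\end{theorem}

One algorithm of level $\ell$ serves a whole range of sizes, because we can vary the size of the blocks to which it is applied.
To quantify this, let
\[
	F(x)=\max\bigl\{59,\ 4.6\,x^{\log_27-5/2}+122\,x^{-1/2}\bigr\}.
\]
We will use several times that a sum of real powers of $x$ with positive coefficients is a convex function of $\log x$.
In particular, $F$ is convex in $\log x$.
It attains its minimum $59$ at $x=8$, so it is non-decreasing for $x\geq8$.

\begin{lemma}\label{lem:range}
	For $n>16$ we have $T(n)\leq4.6\,n^{\log_27}$.
	If there is an algorithm of level $\ell$ and type $(r,113)$ with $r\leq\kappa\,2^{5\ell/2}$, then
	\[
		T(n)\leq\kappa\,F(2^t)\,n^{5/2}\qquad\text{whenever } 2^{\ell+3}<n\leq2^{\ell+t}.
	\]
\end{lemma}
\begin{proof}
	Given a real number $x>16$, write $x=2^iy$ with $16<y\leq32$, and let $b=2^i\lceil y\rceil$.
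	Then $x\leq b\leq17x/16$.
	The inequality $2(y+1)^3+4(y+1)^2\leq4.6\,y^{\log_27}$ holds for $y=16$ and $y=32$, and by convexity of the quotient it holds in between.
	So~\eqref{eq:winograd} gives $T(b)\leq4.6\,x^{\log_27}-5b^2$, which implies the first claim.
	Since $108\cdot(17/16)^2<122$, it also implies
	\begin{equation}\label{eq:bottom}
		T(b)+113\,b^2\leq F(x)\,x^{5/2}.
	\end{equation}
	For $8<x\leq16$ we take $b=\lceil x\rceil$ and use the standard algorithm.
	Then $T(b)+113\,b^2\leq2(x+1)^3+112(x+1)^2\leq59\,x^{5/2}$, again by checking the endpoints.
	So~\eqref{eq:bottom} holds in this case too.

	Now take $x=n/2^\ell$.
	By~\eqref{eq:blocks} and~\eqref{eq:bottom}, we have $T(n)\leq T(2^\ell b)\leq rF(x)x^{5/2}\leq\kappa F(2^t)n^{5/2}$.
\end{proof}

Table~\ref{tab:layers} lists the layers that we use.
Its entries, and the condition $U\geq2^k$, are checked by evaluating the binomial coefficients in~\eqref{eq:LU} and Theorem~\ref{thm:batch}.
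For $k\geq40$ the first term of $U$ is already at least~$2^k$.
All layers have $d+e\leq10116<2^{14}$.

Each row of Table~\ref{tab:algorithms} describes an algorithm which starts with $s$ levels of the Strassen--Winograd algorithm and appends one or two of these layers.
The number $r$ is computed by Lemma~\ref{lem:append}, and $\kappa$ is an upper bound on $r/2^{5\ell/2}$.
The rounded values in Table~\ref{tab:layers} suffice for this computation.
For example, in the fifth row the $7^6$ initial products fill $3$ batches of the layer of height~$18$.
This leaves at most $1.50\cdot10^{20}$ products, which fill $82$ batches of the layer of height~$64$.
So $r\leq82\cdot5.69\cdot10^{22}\cdot5^{64}\leq1502\cdot2^{220}$.

\begin{table}[ht]
	\begin{center}
		\begin{tabular}{@{}r|rrr|ll@{}}
			$k$ & $m$ & $d$  & $e$  & $M\geq$            & $L\leq$            \\\hline
			18  & 5   & 19   & 47   & $4.25\cdot10^{4}$  & $1.31\cdot10^{7}$  \\
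			20  & 5   & 24   & 66   & $1.18\cdot10^{5}$  & $5.80\cdot10^{7}$  \\
			24  & 6   & 30   & 69   & $1.94\cdot10^{6}$  & $1.61\cdot10^{9}$  \\
			30  & 6   & 65   & 162  & $1.43\cdot10^{8}$  & $2.09\cdot10^{11}$ \\
			40  & 7   & 128  & 301  & $1.37\cdot10^{11}$ & $5.67\cdot10^{14}$ \\
			50  & 8   & 212  & 474  & $1.19\cdot10^{14}$ & $1.29\cdot10^{18}$ \\
			58  & 8   & 422  & 1052 & $2.71\cdot10^{16}$ & $5.67\cdot10^{20}$ \\
			64  & 8   & 718  & 1908 & $1.83\cdot10^{18}$ & $5.69\cdot10^{22}$ \\
			70  & 9   & 696  & 1617 & $1.12\cdot10^{20}$ & $5.33\cdot10^{24}$ \\
			76  & 9   & 1077 & 2722 & $5.60\cdot10^{21}$ & $4.60\cdot10^{26}$ \\
			80  & 9   & 1498 & 3851 & $1.07\cdot10^{23}$ & $9.97\cdot10^{27}$ \\
			90  & 10  & 1791 & 4243 & $9.64\cdot10^{25}$ & $1.78\cdot10^{31}$ \\
			94  & 10  & 2378 & 5775 & $1.62\cdot10^{27}$ & $3.61\cdot10^{32}$ \\
			106 & 11  & 3091 & 7025 & $6.27\cdot10^{30}$ & $2.87\cdot10^{36}$
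		\end{tabular}
	\end{center}
	\caption{The layers used in the proof of Theorem~\ref{thm:main}.
		Each multiplies $M$ pairs of $2^k\times2^k$ matrices with $L\,5^k$ products.}
	\label{tab:layers}
\end{table}

\begin{table}[ht]
	\begin{center}
		\begin{tabular}{@{}rl|rr|rr|c@{}}
			$s$ & heights & $\ell$ & $\kappa$ & $t$ & $F(2^t)\leq$ & range of $\log_2n$ \\\hline
			10  & 30      & 40     & 308      & 17  & 172.5        & $(43,57]$          \\
			14  & 40      & 54     & 592      & 16  & 139.6        & $(57,70]$          \\
			17  & 50      & 67     & 867      & 14  & 91.8         & $(70,81]$          \\
			20  & 58      & 78     & 1176     & 13  & 74.8         & $(81,91]$          \\
			6   & 18, 64  & 88     & 1502     & 11  & 59.0         & $(91,99]$          \\
			6   & 20, 70  & 96     & 1278     & 9   & 59.0         & $(99,105]$         \\
			6   & 20, 76  & 102    & 1052     & 13  & 74.8         & $(105,115]$        \\
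			8   & 24, 80  & 112    & 1143     & 13  & 74.8         & $(115,125]$        \\
			8   & 24, 90  & 122    & 662      & 15  & 113.1        & $(125,137]$        \\
			10  & 30, 94  & 134    & 626      & 15  & 113.1        & $(137,149]$
		\end{tabular}
	\end{center}
	\caption{Algorithms of level $\ell$ with at most $\kappa\,2^{5\ell/2}$ products, and the sizes for which they are used.}
	\label{tab:algorithms}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	For $n\leq16$ the standard algorithm suffices.
	For $16<n\leq2^{43}$, Lemma~\ref{lem:range} gives $T(n)\leq4.6\,n^{\log_27}\leq4.4\cdot10^4\,n^{5/2}$.

	By~\eqref{eq:delta}, all layers in Table~\ref{tab:layers} have $\delta<10$, and those with $k\geq40$ have $\delta<1$.
	So for each of them, $c\leq113$ implies $c'\leq113$ in Lemma~\ref{lem:append}.
	Hence Lemma~\ref{lem:range} applies to every algorithm built from the Strassen--Winograd algorithm and these layers.
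	In every row of Table~\ref{tab:algorithms} we have $\kappa F(2^t)<9\cdot10^4$.
	This proves the theorem for $2^{43}<n\leq2^{149}$.

	For larger $n$ we use the layer of height~$106$.
	It has $M<6.3\cdot10^{30}$ and $(L/M)\,5^{106}<0.96\cdot2^{265}$.
	If we append it to an algorithm with $r\geq3.8\cdot10^{32}$, we get
	\[
		r\leq r'\leq\Bigl(1+\frac Mr\Bigr)\frac LM\,5^{106}\,r\leq1.02\cdot0.96\cdot2^{265}\,r<2^{5\cdot106/2}\,r.
	\]
	So the level grows by $106$ while $\kappa$ remains a valid bound, and the step can be repeated.
	All algorithms in Table~\ref{tab:algorithms} have $r\geq3.8\cdot10^{32}$.
	Appending the layer $j$ times to each of them therefore proves the theorem for $2^{43+106j}<n\leq2^{149+106j}$.
	Since $149-43=106$, these ranges cover all remaining~$n$.
\end{proof}

Only the fourteen layers of Table~\ref{tab:layers} occur in this proof, so one finite set of constants from $K$ serves for all~$n$.

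\section{Operation Counts}\label{sec:counts}

The coefficient in Theorem~\ref{thm:main} is determined by sizes around $2^{90}$.
For smaller matrices the algorithm is cheaper than the theorem states, and it pays to take $q>4$.
We therefore evaluate its cost at some sizes within Pan's range.

Let $n=2^sQb$, where $b\geq8$ is a power of two, and choose the parameters in Theorem~\ref{thm:batch} with $U\geq Q$.
We run $s$ levels of the Strassen--Winograd algorithm and then Algorithm~\ref{alg:batch}.
The remaining blocks of size $b$ are multiplied as in~\eqref{eq:winograd} with $b_0=8$, which takes $W(b)-5b^2$ operations, where
\[
	W(x)=\frac{1280}{343}\,x^{\log_27}\approx3.73\,x^{2.807}.
\]
Altogether we get
\begin{equation}\label{eq:count}
	T(n)\leq5\cdot7^s(Qb)^2+\lceil7^s/M\rceil\,L\,(q+1)^k\,\bigl(W(b)+(k+q-4+\delta)\,b^2\bigr).
\end{equation}

Table~\ref{tab:counts} compares this bound with $W(n)$.
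Up to the negligible term $5n^2$, this is the cost of the Strassen--Winograd algorithm with the same cutoff and with no charge for padding.
The saving is small at first and grows quickly.
By contrast, lowering the exponent from $\log_27$ to $2.8019$ is worth less than a factor of $1.3$ in the whole range $n\leq10^{20}$.
At $n=10^{20}$, the total in~\eqref{eq:count} is below $n^{2.7}$, so it is less than the number $n^{\omega_0}$ of multiplications alone for each of the exponents $\omega_0\geq2.72$ quoted in the introduction.

\begin{table}[ht]
	\begin{center}
		\begin{tabular}{@{}l|rrrrrrr|llr@{}}
			$n$                   & $q$ & $k$ & $m$ & $d$ & $e$ & $s$ & $b$ & $T(n)\leq$         & $W(n)$            & ratio \\\hline
			$\approx4.8\cdot10^8$ & 7   & 12  & 6   & 6   & 23  & 4   & 256 & $8.11\cdot10^{24}$ & $8.8\cdot10^{24}$ & 1.09  \\
			$\approx6.9\cdot10^9$ & 6   & 16  & 6   & 11  & 42  & 6   & 64  & $8.87\cdot10^{27}$ & $1.5\cdot10^{28}$ & 1.7   \\
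			$8\cdot10^{11}$       & 5   & 22  & 6   & 25  & 84  & 8   & 64  & $1.90\cdot10^{33}$ & $9.7\cdot10^{33}$ & 5.1   \\
			$10^{15}$             & 5   & 30  & 7   & 46  & 161 & 10  & 32  & $1.61\cdot10^{41}$ & $4.8\cdot10^{42}$ & 30    \\
			$10^{20}$             & 5   & 40  & 8   & 89  & 327 & 14  & 64  & $9.92\cdot10^{53}$ & $5.2\cdot10^{56}$ & 528
		\end{tabular}
	\end{center}
	\caption{The bound~\eqref{eq:count}, rounded up, and the Strassen--Winograd count $W(n)$, rounded down.
		The ratios are computed before rounding.
		The field must have more than $d+e$ elements.}
	\label{tab:counts}
\end{table}

\end{document}
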